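# Testing Bisimulation with Few Checkpoints in Known Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An observer who sees only rewards can test bisimulation if it can save the hidden state and return to it. Without saved states it can test only trajectory equivalence. We determine the worst-case price, in simulator queries, of limiting the number of saved states, or *checkpoints*. The MDP is finite and known, the start state is unknown, and computation is free. With $n$ states and action set $A$, every tester that makes $Q$ queries can be simulated, to any constant accuracy, with $O(\log Q)$ checkpoints and $(n|A|Q)^{O(\log Q)}$ queries. For MDPs with at most $Q$ states and actions, both bounds are optimal up to the hidden constants. A tester with at most $\log_2Q-3$ checkpoints may learn nothing, and for any fixed $\delta>0$, one with $Q^{1-\delta}$ checkpoints may still need $Q^{\Omega(\log Q)}$ queries.

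## 1 Introduction

Trajectory equivalence and bisimulation are the two standard ways of saying that states of a probabilistic system behave alike. Operationally, they differ in one ability. An observer who runs the system forward can test the first. An observer who can also copy the current state, and experiment on each copy, can test the second [Larsen and Skou, 1991; van Breugel *et al.*, 2005]. Simulators provide this ability through checkpoints, and reinforcement learning algorithms make use of it [Ecoffet *et al.*, 2021; Mhammedi *et al.*, 2024].

Each checkpoint is a snapshot of the whole simulator, so it matters how many are held at once. In a deterministic simulator one is enough, because replaying the actions rebuilds any state. In a stochastic simulator, a replay may lead to a different hidden state, and the observer need not be able to tell.

Castro *et al.* [2009] connect the two equivalences by an operator $\Gamma$, which refines a partition by comparing trajectories of its classes. Its iterates lead from trajectory equivalence to bisimulation. They ask how many iterations are needed, and they propose approximating the iterates from sampled trajectories. We study the quantitative form of this proposal: which part of the hierarchy can an observer with a limited budget see, and with how much memory?

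We assume throughout that the MDP is finite and known and that the start state is unknown. We count queries and checkpoints, but not computation. Our main result is that $\lfloor\log_2Q\rfloor+1$ iterations of a robust version of $\Gamma$ capture, up to a small error, everything that $Q$ adaptive queries can reveal. The number of iterations does not depend on the number of states. This gives a single procedure with few checkpoints that can stand in for every $Q$-query tester. We also prove matching lower bounds.

To summarize the results, consider all MDPs with at most $Q$ states and at most $Q$ actions, and all pairs of states that some $Q$-query tester separates with advantage $2/3$. Let $T(Q,k)$ be the number of queries needed, in the worst case, to do the same with $k$ checkpoints. For fixed $0<\delta<1$ and large $Q$:

| Checkpoints $k$ | Queries $T(Q,k)$ |
|---|---|
| $k\le\log_2Q-3$ | $\infty$ |
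| $3\log_2Q+3\le k\le Q^{1-\delta}$ | $Q^{\Theta(\log Q)}$ |
| $k\ge Q$ | at most $Q$ |

Thus a logarithmic number of checkpoints is indispensable, and beyond that, the order of the exponent does not improve until the memory is almost linear.

Several earlier works lie close to ours. Desharnais *et al.* [2013] obtain equivalences between traces and bisimulation by restricting how copies are used. Bian and Abate [2017] bound trace distances in terms of approximate bisimulation. Azarmehr *et al.* [2026] study the query complexity of identifying the start state of a partially observed Markov chain that can be rewound freely, and compare adaptive with non-adaptive strategies. To our knowledge, no tradeoff between queries and stored states was known for this problem. Ours has the same shape as the tradeoff for directed reachability by jumping automata [Savitch, 1970; Edmonds *et al.*, 1999], although the model and the proofs differ.

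In Sec. 2, we identify the iterates of $\Gamma$ with numbers of checkpoints. Sec. 3 introduces the robust operator and proves the simulation theorem. Sec. 4 gives the lower bounds on queries, and Sec. 5 discusses what remains open.

## 2 Testers and Checkpoints

**Definition 2.1.** *An **MDP** is a tuple $\langle S,A,P,r\rangle$ with finite sets of states and actions, transition probabilities $P(x,a,x')$ and rewards $r:S\to\mathbb R$. We write $n=|S|$, and $P(x,a,z)=\sum_{x'\in z}P(x,a,x')$ for $z\subseteq S$.*

Random rewards and POMDP observations with finitely many values are covered by storing the latest ones in the state. A finite family of candidate models is covered by taking their disjoint union. In both cases $n$ grows accordingly.

Let $\Psi_R$ be the partition of $S$ by reward, and let $\Psi$ refine it. A *$\Psi$-history* is a sequence $h=a_1z_1\cdots a_iz_i$ of actions and classes, of length $|h|=i$. We write $Pr(h|x)$ for the probability that these actions, performed from $x$, lead through these classes. Two states are in the same class of $\Gamma(\Psi)$ if they are in the same class of $\Psi$ and give the same probability to every $\Psi$-history. The iterates $\Gamma^j(\Psi_R)$ converge to bisimulation [Castro *et al.*, 2009].

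**Definition 2.2.** *A **tester** is a randomized algorithm that knows the MDP and grows a tree of nodes. Each node has a hidden state, of which the tester sees only the reward. The root is in the start state. A **query** applies an action $a$ to a node in state $x$, and creates a child whose state is drawn afresh from $P(x,a,\cdot)$.*

*An unrestricted tester may query any node created so far. A tester with **$k$ checkpoints** has $k+1$ slots, which initially hold the root. It may copy one slot to another, or query the node in a slot, in which case the child replaces that node in the slot.*

*The **advantage** of a tester on two start states is the total variation distance between its output distributions.*

A *transcript* is the tree of queries made so far. Its edges are ordered by time, and each is labelled by its action and by the reward at its lower end. A *prefix* keeps an initial segment of the edges, possibly all of them. The *branch* of an edge consists of that edge and all edges below it, and its *top* is the upper end of the edge. We write $|\tau|$ for the number of edges of $\tau$.

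The following theorem is a probabilistic form of the correspondence between registers and Strahler numbers of trees [Flajolet *et al.*, 1979].

**Theorem 2.3.** *Two states are in the same class of $\Gamma^{k+1}(\Psi_R)$ if and only if every tester with $k$ checkpoints has advantage zero on them.*

*Proof.* Let $p_\tau(x)$ be the probability that the queries of $\tau$, performed from $x$, show the rewards of $\tau$. We prove by induction that if $\tau$ can be produced with $k+1$ slots, then $p_\tau$ is constant on the classes of $\Gamma^{k+1}(\Psi_R)$.

Consider the path from the root to the last node created. At all times, some slot holds the deepest existing node of this path. Every branch leaving the path is therefore produced with $k$ slots, and there is no such branch if $k=0$. By induction, its probability depends only on the $\Gamma^k(\Psi_R)$-class of its top. Hence $p_\tau(x)$ is a linear combination of probabilities of $\Gamma^k(\Psi_R)$-histories, with coefficients that depend only on the $\Gamma^k(\Psi_R)$-class of $x$. This proves the claim, and with it one direction.

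Conversely, the $\Gamma^j(\Psi_R)$-class of a node can be found, with arbitrarily small error, using $j$ further slots. One runs many trajectories from the node in one slot, classifies their nodes recursively with the other $j-1$, and compares the frequencies with the model. So a tester with $k$ checkpoints can observe a $\Gamma^k(\Psi_R)$-trajectory with arbitrarily small error. This gives a positive advantage on states in different classes of $\Gamma^{k+1}(\Psi_R)$. □

Castro *et al.* [2009] note that no fixed iterate of $\Gamma$ suffices for all MDPs. We need an example with a small query count, and we use secret sharing to build one.

**Theorem 2.4.** *For every $d\ge1$, there is an MDP with $6d+2$ states and two actions, containing two states on which $3(2^d-1)$ queries give advantage $1$, while $d-1$ checkpoints give advantage $0$.*

*Proof.* The states are $u_j^x$ for $0\le j\le d$ and $v_j^{x,y}$ for $1\le j\le d$, where $x,y$ are bits. The state $u_0^x$ is absorbing with reward $x$, and all other rewards are zero. For $j\geq1$, both actions lead from $u_j^x$ to $v_j^{w,w\oplus x}$, with $w$ uniform. From $v_j^{x,y}$, one action leads to $u_{j-1}^x$ and the other to $u_{j-1}^y$. Recovering both shares recursively finds $x$ from $u_d^x$ in $3(2^d-1)$ queries.

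Let $\Phi_i$ be the partition that merges the two states $u_j$, and separately the four states $v_j$, for each $j>i$. A trajectory from $u_{i+1}^x$ passes through one class of $\Phi_i$ and then reaches $u_i^w$ with $w$ uniform, whatever $x$ is. Proceeding upwards, $\Gamma(\Phi_i)$ merges the states $u_j$ for $j>i$ and the states $v_j$ for $j>i+1$. So $\Phi_{i+1}$ refines $\Gamma(\Phi_i)$.

Since $\Phi_0$ refines $\Psi_R$ and $\Gamma$ is monotone, $\Gamma(\Phi_{d-1})$ refines $\Gamma^d(\Psi_R)$. The latter therefore merges $u_d^0$ and $u_d^1$, and Theorem 2.3 applies. □

A fixed tree with $Q$ edges can be traversed with $\log_2Q$ checkpoints, by leaving the largest branch at each node for last. This does not make an adaptive tester cheap to simulate. Such a tester does not know which branch will become the largest, and it may return to an old node because of something it learned later. Guessing its transcript can lose a factor exponential in $Q$.

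## 3 A Robust Notion of Trajectory Equivalence

Fix $Q\ge2$ and $0<\varepsilon<1$, and put

$$L=\lfloor\log_2Q\rfloor+1,\qquad \theta=\frac{\varepsilon}{2Q^3},\qquad \kappa=\theta Q^2,\qquad \Delta=\frac{\varepsilon^2}{32n^2Q^6},$$

$$\alpha=\frac{\Delta}{8nQ},\qquad \eta=\frac{\Delta^2}{144\,n},\qquad m=\lceil Q/\alpha\rceil .$$

Note that $\kappa Q\le1/2$ and $e^\kappa<2$, and that $1/\eta$ and $m$ are polynomial in $nQ/\varepsilon$.

We modify $\Gamma$ in two ways. Small differences are ignored, and a trajectory may choose its next node among several samples, in the spirit of Aldous and Vazirani [1994].

**Definition 3.1.** *A **rule** $\rho$ gives a weight $\rho(h,a,z)\ge0$ to each $\Psi$-history $h$, action $a$ and class $z$. The **$\Psi$-walk** with rule $\rho$ takes $Q$ steps. At each step, it draws $m$ children of the current node for each action and observes their classes. It then moves to one of them with probability proportional to $\rho(h,a,z)$. Here $h$ is the history of the earlier moves, and $a,z$ are the action and class of the child. The walk stops early if all these weights are zero.*

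*The **record** of the walk consists of the class of the start node, the classes observed and the choices made. Let $w_\Psi(x,y)$ be the supremum, over rules, of the total variation distance between the records from $x$ and from $y$.*

**Definition 3.2.** *Let $\tilde\Gamma(\Psi)$ be the partition into connected components of the graph that joins $x$ and $y$ when $w_\Psi(x,y)\le\eta$. Put $\Psi_0=\Psi_R$ and $\Psi_\ell=\tilde\Gamma(\Psi_{\ell-1})$.*

The record includes the initial class, so $\Psi_\ell$ refines $\Psi_{\ell-1}$. The distance $w_{\Psi_{\ell-1}}$ exceeds $\eta$ between different classes of $\Psi_\ell$. By the triangle inequality, it is at most $n\eta$ within a class.

**Lemma 3.3.** *A tester with $3L$ checkpoints and $(n|A|Q/\varepsilon)^{O(\log Q)}$ queries can identify the $\Psi_L$-class of the start state, with error probability at most $\varepsilon$.*

*Proof.* Put $B=1+Qm|A|$, $\zeta=\eta/(4B)\le\varepsilon$ and $R=\lceil8\eta^{-2}\ln(n/\zeta)\rceil$. We show by induction that the $\Psi_\ell$-class of a node in a slot can be found with error at most $\zeta$, using $3\ell$ further slots and leaving the node in place. For $\ell=0$, the reward gives the class.

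A $\Psi_{\ell-1}$-walk needs three slots: one for its current node, one for the child being examined, and one for the child selected so far. The examined child replaces the selected one with probability equal to its share of the weight seen so far in this step [Chao, 1982]. The walk makes at most $B$ recursive classifications, in the remaining $3(\ell-1)$ slots. Its record is therefore within $B\zeta=\eta/4$ of the ideal one in total variation.

For each pair of states in different classes of $\Psi_\ell$, choose a rule and an event whose probabilities from the two states differ by more than $\eta$. Run this walk $R$ times. The winner of the pair is the state whose probability is nearer to the observed frequency.

By Hoeffding's inequality, the true state wins all its pairs except with probability $ne^{-R\eta^2/8}\le\zeta$. In that case no state of another class wins all its pairs. So we output the class of any state that does.

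The number of queries satisfies $c_0=0$ and $c_\ell\le n^2RB(1+c_{\ell-1})$. Hence $c_L\le(2n^2RB)^L$. □

We can now state the main results.

**Theorem 3.4.** *If two states are in the same class of $\Psi_L$, then every unrestricted tester with at most $Q$ queries has advantage at most $\varepsilon$ on them.*

**Theorem 3.5.** *For every finite MDP and every unrestricted $Q$-query tester, there is a tester with $3(\lfloor\log_2Q\rfloor+1)$ checkpoints and $(n|A|Q/\varepsilon)^{O(\log Q)}$ queries whose output distribution is within $\varepsilon$ of the original in total variation, from every start state. The procedure by which it makes its queries does not depend on the original tester.*

*Proof of Theorem 3.5.* Use Lemma 3.3 and Theorem 3.4 with $\varepsilon/2$. Identify the class of the start state, pick a state in it, and run the original tester on the known model from that state. This last stage uses neither queries nor slots. □

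The rest of this section proves Theorem 3.4. We use a form of heavy-path decomposition [Sleator and Tarjan, 1983]. A direct induction over its levels would multiply the error by a power of $Q$ at each level. To avoid this, we track likelihood ratios, and we charge each failure only to the branch in which it first occurs.

The *level* of a branch $b$ is the integer $\ell$ with $2^{\ell-1}\le|b|<2^\ell$. Its *parent* is the branch of the edge just above it, if there is one. A branch is *light* in a transcript if it has a parent of higher level. Below, all transcripts have at most $Q$ edges, so all levels are at most $L$.

**Definition 3.6.** *We define the following notions together, by induction on the size of a branch $b$, viewed as a transcript in its own right.*

1. *A run of the queries of $b$ that shows the rewards of $b$ is **clean** if, in every prefix of $b$, every light branch is balanced at the hidden state of its top.*
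2. *$q_b(x)$ is the probability that the queries of $b$, performed from $x$, show the rewards of $b$ and give a clean run.*
3. *If $b$ has level $\ell$ and $C$ is the $\Psi_\ell$-class of $x$, then $b$ is **balanced** at $x$ if*
$$\max_{y\in C}q_b(y)\le e^{\theta|b|^2}\min_{y\in C}q_b(y).$$

The induction is well founded, because light branches in prefixes of $b$ are smaller than $b$.

Let $\tau$ be a branch of level $\ell$. Its *spine* is the set of its edges whose branches have level $\ell$. Two disjoint branches of level $\ell$ would together have more than $|\tau|$ edges, so the spine is a path that starts at the top. The branches that leave the spine are the *side branches*, and they are all light. By *spine nodes* we mean the lower ends of the spine edges.

Suppose the spine has actions $a_1,\dots,a_i$. Put the spine nodes in states $x_1,\dots,x_i$, and draw the other nodes as usual. Let $J_\tau(x_1,\dots,x_i)$ be the probability of then seeing the rewards of $\tau$ in a clean run.

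**Lemma 3.7.** *There is a function $G_\tau\ge0$ on $\Psi_{\ell-1}$-histories, vanishing unless the action sequence is $a_1,\dots,a_i$, such that*

$$G_\tau(h)\le J_\tau(x_1,\dots,x_i)\le e^{\theta(|\tau|^2-|\tau|)}G_\tau(h)\tag{1}$$

*whenever $h=a_1z_1\cdots a_iz_i$ and $x_j\in z_j$ for all $j$. Moreover, $F_\tau(y)=\sum_hG_\tau(h)Pr(h|y)$ satisfies*

$$F_\tau(y)\le q_\tau(y)\le e^{\theta(|\tau|^2-|\tau|)}F_\tau(y).\tag{2}$$

*Proof.* A light branch in a prefix of $\tau$ is of one of two kinds. Either its top is a spine node of $\tau$, or it is a light branch in a prefix of a side branch.

A branch of the first kind has level at most $\ell-1$, so its balance depends only on the $\Psi_{\ell-1}$-class of its top. Let $\chi(h)\in\{0,1\}$ indicate that all these branches are balanced and that the spine rewards are correct. Side branches are independent given the spine states, so

$$J_\tau(x_1,\dots,x_i)=\chi(h)\prod_bq_b(x_{j(b)}),$$

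where $b$ ranges over side branches and $j(b)$ is the index of the top of $b$. Define

$$G_\tau(h)=\chi(h)\prod_b\ \min_{x\in z_{j(b)}}q_b(x).$$

If $\chi(h)=1$, every side branch is balanced. Then $q_b$ varies on $z_{j(b)}$ by a factor of at most $e^{\theta|b|^2}$. Since $\sum_b|b|^2\le|\tau|(|\tau|-1)$, we obtain (1). Averaging over the spine states gives (2). □

A *strategy* is a deterministic tester that makes at most $Q$ queries, exactly one of them at the root. Its transcripts, including the partial ones, are branches. An *antichain* is a set of its transcripts none of which is a prefix of another.

Fix a strategy and a level $\ell$. Let $\mathcal T_i$ consist of the transcripts that have level $\ell$ and a spine of $i$ edges, but no proper prefix with both properties. Branches along a path have distinct sizes. Hence, while the level is $\ell$, the spine starts with one edge and grows by at most one edge per query. Every level-$\ell$ transcript with at least $i$ spine edges therefore has exactly one prefix in $\mathcal T_i$. For $\Psi_{\ell-1}$-histories, define

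$$W(h)=\sum_{\tau\in\mathcal T_{|h|}}G_\tau(h),$$

and give the empty history weight $1$. The weight $W(h)$ measures how strongly the strategy favours $h$ as its spine.

**Lemma 3.8.** *For every nonempty history $h$ and every antichain $V$ of level-$\ell$ transcripts,*

$$\sum_{\tau\in V}G_\tau(h)\le e^\kappa W(h).\tag{3}$$

*For every history $h$ and every $x$ in its last class (every $x$ if $h$ is empty),*

$$\sum_{a,z}P(x,a,z)\,W(haz)\le e^\kappa W(h).\tag{4}$$

*Proof.* If $h$ is empty, the left side of (4) is at most $\sum_{\tau\in\mathcal T_1}q_\tau(x)\le1$.

Otherwise, choose states $x_1,\dots,x_i$ in the classes of $h$, with $x_i=x$ in the case of (4). Take $\tau'\in\mathcal T_i$ whose spine actions are those of $h$. Run the strategy, forcing the queries that create the spine nodes of $\tau'$ to produce these states.

This run passes cleanly through $\tau'$ with probability $J_{\tau'}(x_1,\dots,x_i)\le e^\kappa G_{\tau'}(h)$. For a level-$\ell$ extension $\tau$ of $\tau'$, the probability of passing cleanly through $\tau$ is:

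- $J_\tau(x_1,\dots,x_i)\ge G_\tau(h)$, if $\tau$ has the same spine;
- $\sum_{x'}P(x_i,a,x')J_\tau(x_1,\dots,x_i,x')\ge\sum_zP(x_i,a,z)G_\tau(haz)$, if its spine has one more edge, with action $a$.

Passing cleanly through $\tau$ implies passing cleanly through $\tau'$, and these events are disjoint as $\tau$ ranges over an antichain. Apply this to $V$ and to $\mathcal T_{i+1}$, and sum over $\tau'$. □

The strategy may explore deep below a node before that node joins the spine, whereas a walk must commit to a node at once. Inequality (4) lets a walk reproduce the weights $W$ nonetheless. The estimator that we use is the standard unbiased one from sequential Monte Carlo (see Naesseth *et al.* [2015]).

**Lemma 3.9.** *If $y$ and $y'$ are in the same class of $\Psi_\ell$ and $1\le i\le Q$, then*

$$\sum_{|h|=i}W(h)\,\bigl|Pr(h|y)-Pr(h|y')\bigr|\le\Delta.$$

*Proof.* Define the rule $\rho(h,a,z)=\min\{W(haz)/W(h),\,1/\alpha\}$, with $\rho=0$ if $W(h)=0$. Let $\overline W(h)$ be the product of the values of $\rho$ along $h$. Then $\overline W\le W$.

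We first bound the effect of the truncation. By (4), if $P(x,a,z)\ge2\alpha$ then $W(haz)\le W(h)/\alpha$. So $\overline W=W$ along any state path whose transitions all have probability at least $2\alpha$.

Now fix a path of length $i$ from $y$, with its actions and states, and let $h$ be its history. By (1), its probability times $W(h)$ is at most the probability that the strategy reaches $\mathcal T_i$ with this path as its spine. These events are disjoint for different paths. The strategy meets a transition of probability below $2\alpha$ with probability at most $2\alpha nQ$. Therefore

$$\sum_{|h|=i}\bigl(W(h)-\overline W(h)\bigr)Pr(h|y)\le2\alpha nQ=\Delta/4,\tag{5}$$

and the same holds for $y'$.

Next, run the $\Psi_{\ell-1}$-walk with rule $\rho$. Let $Z_j$ be the total weight of the children drawn at step $j$, divided by $m$. Condition on the past, with history $h$ and current state $x$. For a state $x'$ in class $z$,

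$$\mathbb E\bigl[Z_j\,\mathbb 1\{\text{the walk moves by }a\text{ to }x'\}\bigr]=P(x,a,x')\,\rho(h,a,z).\tag{6}$$

By (4), $\mathbb EZ_j\le e^\kappa$. The children are independent and their weights are at most $1/\alpha$, so $\operatorname{Var}Z_j\le e^\kappa/(m\alpha)\le e^\kappa/Q$. Hence $\mathbb EZ_j^2\le e^{2\kappa}(1+1/Q)$.

Let $h$ now be the history of the first $i$ moves, and put

$$X=Z_1\cdots Z_i\cdot\operatorname{sign}\bigl(Pr(h|y)-Pr(h|y')\bigr),$$

with $X=0$ if the walk stops before making $i$ moves. This is a function of the record, and $\mathbb EX^2\le e^{2\kappa Q+1}\le e^2$ from either start state. Let $\mu$ and $\mu'$ be the laws of the record from $y$ and $y'$. By (6) and the Cauchy–Schwarz inequality,

$$\begin{aligned}
\sum_{|h|=i}\overline W(h)\bigl|Pr(h|y)-Pr(h|y')\bigr|&=\mathbb E_\mu X-\mathbb E_{\mu'}X\\
&\le\Bigl(\sum X^2(\mu+\mu')\Bigr)^{1/2}\Bigl(\sum|\mu-\mu'|\Bigr)^{1/2}\\
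&\le2e\sqrt{n\eta}\ \le\ \Delta/2.
\end{aligned}$$

Adding (5) for $y$ and for $y'$ completes the proof. □

**Lemma 3.10.** *For every strategy, level $\ell$ and start state $x$, the probability of passing cleanly through a level-$\ell$ transcript that is unbalanced at $x$ is at most $\varepsilon/(2Q^2)$.*

*Proof.* Let $V$ be the antichain of such transcripts that have no such proper prefix. The probability in question is $\sum_{\tau\in V}q_\tau(x)$.

For each $\tau\in V$, choose a maximizer $y$ and a minimizer $y'$ of $q_\tau$ on the $\Psi_\ell$-class of $x$. This divides $V$ into at most $n^2$ sets $V_{y,y'}$. For $\tau\in V_{y,y'}$, imbalance and (2) give

$$F_\tau(y)\ge e^{-\theta(|\tau|^2-|\tau|)}q_\tau(y)>e^{\theta|\tau|}q_\tau(y')\ge e^\theta F_\tau(y').$$

Since $1-e^{-\theta}\ge\theta/2$, it follows that

$$q_\tau(x)\le q_\tau(y)\le2F_\tau(y)\le\frac4\theta\bigl(F_\tau(y)-F_\tau(y')\bigr).$$

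Sum over $V_{y,y'}$, and apply (3) and then Lemma 3.9 for each length:

$$\sum_{\tau\in V_{y,y'}}q_\tau(x)\le\frac8\theta\sum_{i=1}^Q\sum_{|h|=i}W(h)\bigl|Pr(h|y)-Pr(h|y')\bigr|\le\frac{8Q\Delta}{\theta}.$$

Finally, $8n^2Q\Delta/\theta=\varepsilon/(2Q^2)$. □

The bound in Lemma 3.10 is the same at every level, which is what keeps the errors from compounding.

*Proof of Theorem 3.4.* By convexity, we may assume that the tester is deterministic. Call a run *good* if, in every prefix, every light branch and every branch at the root is balanced at the hidden state of its top.

Suppose a run is not good. Take the first prefix in which the condition fails, and in it a smallest offending branch. The run of that branch is clean. So for some $j\le Q$ and $\ell\le L$, the branch begun by query $j$ passes cleanly through an unbalanced transcript of level $\ell$.

To bound the probability of this event, attach an independent random seed to each position in the tree of possible queries. Condition on the first $j-1$ queries, including their hidden states, and on all seeds outside the branch begun by query $j$. The queries inside the branch are then determined by the rewards seen inside it. They form a strategy, which runs on fresh seeds from a fixed state. Lemma 3.10 applies, so a run fails to be good with probability at most $QL\varepsilon/(2Q^2)\le\varepsilon/2$.

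Let $g_\tau(x)$ be the probability of a good run from $x$ with final transcript $\tau$. Then

$$g_\tau(x)=\chi_\tau(x)\prod_bq_b(x),$$

where $b$ ranges over the branches at the root, and $\chi_\tau(x)$ indicates that all their nonempty prefixes are balanced at $x$. This indicator depends only on the $\Psi_L$-class of $x$. If $s$ and $t$ are in the same class, balance and $\sum_b|b|^2\le Q^2$ give $g_\tau(t)\ge e^{-\kappa}g_\tau(s)$. The two transcript distributions therefore overlap in mass at least

$$e^{-\kappa}\sum_\tau g_\tau(s)\ge e^{-\kappa}(1-\varepsilon/2)\ge1-\varepsilon.\qquad\square$$

## 4 Lower Bounds on the Number of Queries

Theorem 2.4 shows that the number of checkpoints in Theorem 3.5 has the right order. We now show that its exponent has the right order too, even when far more checkpoints are available. In the example, finding out which earlier node is worth revisiting requires solving a smaller copy of the problem. So does making use of that node.

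**Theorem 4.1.** *Fix $0<\delta<1$. For every sufficiently large $Q$, there is an MDP with at most $Q$ states and two actions, containing states $s$ and $t$ such that:*

1. *an unrestricted tester achieves advantage $9/10$ on $s,t$ with at most $Q$ queries;*
2. *every tester with at most $Q^{1-\delta}$ checkpoints needs at least $Q^{(\delta^2/7)\log_2Q}$ queries to achieve advantage $1/10$.*

*Proof.* Put $d=\lfloor(\delta/3)\log_2Q\rfloor$, $D=\lceil Q^{1-\delta/2}\rceil$ and $H=(d+3)D+1$. Let $x$ range over $\{0,\dots,H\}$ and $i$ over $\{1,\dots,H\}$. The state $\mathrm{wait}_0(x)$ is absorbing with reward $x$, and has *height* $0$. For each height $1\le j\le d$, we add the following states, all with reward zero.

| State | Action *next* | Action *side* |
|---|---|---|
| $\mathrm{wait}_j(x)$ | $\mathrm{hit}_j(x)$ w.p. $1/D$, else no change | $\mathrm{wait}_{j-1}(0)$ |
| $\mathrm{hit}_j(x)$ | $\mathrm{past}_j(1)$ | $\mathrm{wait}_{j-1}(x)$ |
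| $\mathrm{past}_j(i)$ | $\mathrm{past}_j(\min\{i+1,H\})$ | $\mathrm{wait}_{j-1}(i)$ |

There are $O(dH)\le Q$ states. Let $s=\mathrm{wait}_d(0)$ and $t=\mathrm{wait}_d(1)$.

*The unrestricted tester.* To read $x$ from a node in state $\mathrm{wait}_j(x)$ with $j\ge1$, apply *next* $H$ times and keep the nodes $v_1,\dots,v_H$. Except with probability $e^{-(d+3)}$, one of $v_1,\dots,v_{H-1}$ is a hit. Apply *side* to $v_H$ and recursively read its value $i$. Then $v_{H-i}$ is the hit, so apply *side* to it and recursively read $x$.

This takes $(H+2)(2^d-1)\le Q$ queries. It errs with probability at most $2^de^{-(d+3)}\le1/20$, which proves the first claim.

*Exposures.* Now take a tester with $k$ checkpoints and at most $T$ queries. Attach to each *next* query at positive height an independent coin with success probability $1/D$. A node is a hit exactly when its coin is the first success on its path at that height.

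An *instance* is the root, or a node created by *side* from positive height. Its *value* is the argument of its state. The nodes reached from it by *next* alone *belong* to it. An instance of height $0$ is *exposed* when it is created. An instance of height $j\ge1$ is exposed as soon as an instance created by *side* from one of its hits is exposed.

Let $N_j$ be the number of instances of height $j$ that are ever exposed. We claim that

$$\mathbb EN_j\le\frac{k+1}{D}\,\mathbb EN_{j-1}\qquad(1\le j\le d).\tag{7}$$

Fix the start state, the tester's randomness and all coins at heights other than $j$. Whether a given sequence of queries exposes an instance of height $j-1$ depends only on coins below height $j$. Every observed reward is either determined by those lower coins, or is the value of an exposed instance of height $j-1$.

Reveal the height-$j$ coins in batches: whenever a new instance of height $j-1$ is exposed, reveal all height-$j$ coins tossed so far. The revealed coins determine the values of all instances of height $j-1$ exposed so far. They therefore determine the tester's moves up to and including the query that causes the next such exposure.

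Just after that query, and before the new batch is revealed, call a height-$j$ node *kept* if it has an unrevealed coin and some slot holds either the node itself or a node below one of its *side* edges. Each slot accounts for at most one kept node. The set of kept nodes is determined by the revealed coins. So the conditional expected number of kept hits is at most $(k+1)/D$ per exposure.

Suppose an instance of height $j$ is exposed through its hit $v$. From the creation of $v$ until that moment, some slot must hold $v$ or a node below one of its *side* edges, because a discarded node cannot be recovered. Thus $v$ was kept at the first height-$(j-1)$ exposure after its creation. Different instances have different hits, and (7) follows.

*Conclusion.* Since $N_0\le T$, the root is exposed with probability at most $T((k+1)/D)^d$. Runs from $s$ and $t$ with the same coins show the same rewards until the root is exposed, so this also bounds the advantage. For $k\le Q^{1-\delta}$, advantage $1/10$ requires

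$$T\ge\tfrac1{10}\bigl(Q^{\delta/2}/2\bigr)^d=Q^{(\delta^2/6-o(1))\log_2Q}.\qquad\square$$

**Corollary 4.2.** *Fix $0<\delta<1$ and let $Q$ be large. Then $T(Q,k)=\infty$ for $k\le\log_2Q-3$, and $T(Q,k)\le Q$ for $k\ge Q$. For $3\log_2Q+3\le k\le Q^{1-\delta}$, we have $T(Q,k)=Q^{\Theta(\log Q)}$, where the lower constant depends on $\delta$.*

*Proof.* The first claim is Theorem 2.4 with $d=k+1$, since $Q\ge4\cdot2^d\ge6d+2$. For the second, keep every node. For the third, take $\varepsilon=1/10$. By Theorem 3.4, the two states are in different classes of $\Psi_L$, so Lemma 3.3 gives advantage at least $4/5$. The lower bound is Theorem 4.1. □

The cost in Theorem 3.5 depends on the size of the MDP as well as on $Q$. Some dependence of this kind is unavoidable.

**Theorem 4.3.** *For all $d,K\ge2$, there is an MDP with $O(dK^2)$ states and $K+1$ actions, containing two states on which $2d$ queries give advantage $1$. On the same states, a tester with at most $d-2$ checkpoints and $T\le K/2$ queries has advantage at most $2T/K$.*

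*Proof.* The root has depth $0$ and a key $x\in\{1,2\}$, which distinguishes the two start states. At depths below $d$, the action *next* creates a child that stores its parent's key and a fresh uniform key of its own from $\{1,\dots,K\}$. A node of depth $d$ shows its own key as its reward.

The other actions are the $K$ keys. Applying a node's own key at depth at least $1$ *opens* it, which leads to an absorbing state whose reward is the parent's key. All other moves lead to an absorbing state, and all other rewards are zero. Descending to depth $d$ and opening the nodes in reverse order finds $x$ in $2d$ queries.

Consider a key at positive depth that has not been shown, and whose node has not been opened. Given the transcript, it is uniform on the values not yet tried at that node. So the probability of ever guessing such a key is at most $T/(K-T)\le2T/K$.

Without a successful guess, a node of depth below $d$ is opened only after one of its children. Opening a node of depth $1$ then requires a path $v_1,\dots,v_d$ whose nodes are all opened after $v_d$ is created. They must all be in slots at that moment, which is impossible with $d-1$ slots. Hence $x$ stays hidden. □

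## 5 Discussion and Future Work

The hierarchy between trajectory equivalence and bisimulation is a hierarchy of memory, in which each application of $\Gamma$ corresponds to one more checkpoint. An observer with $Q$ queries sees only logarithmically many levels of it, and Theorem 3.4 shows that this remains true robustly. Iterating a trajectory-based operator by sampling, as Castro *et al.* [2009] proposed, is thus a universal testing method for known finite MDPs, once trajectories may select among sampled successors. Its cost is quasi-polynomial when the MDP has size polynomial in $Q$. By Theorem 4.1, no method with $Q^{1-\delta}$ checkpoints improves the order of the exponent in the worst case.

Three questions remain open. First, we have not determined $T(Q,k)$ for $k$ between $\log_2Q-3$ and $3\log_2Q+3$, or for $k=Q^{1-o(1)}$ below $Q$. The constants in the exponents also do not match.

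Second, the upper bound counts queries and checkpoints only. We do not claim that the partitions $\Psi_\ell$, or the rules that separate their classes, can be computed efficiently.

Third, the simulation uses the model to choose these rules. The lower bounds carry over to testers that do not know the model, but the upper bound does not. It would be interesting to know whether every $Q$-query algorithm for an *unknown* $n$-state simulator can be run with $O(\log Q)$ checkpoints at quasi-polynomial cost.

## References

[Aldous and Vazirani, 1994] David Aldous and Umesh Vazirani. "Go with the winners" algorithms. In *Proceedings of FOCS*, 1994.

[Azarmehr *et al.*, 2026] Amir Azarmehr, Soheil Behnezhad, Alma Ghafari, and Madhu Sudan. Markov chains with rewinding. 2026.

[Bian and Abate, 2017] Gaoang Bian and Alessandro Abate. On the relationship between bisimulation and trace equivalence in an approximate probabilistic context. arXiv:1701.04547, 2017.

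[Castro *et al.*, 2009] Pablo Samuel Castro, Prakash Panangaden, and Doina Precup. Equivalence relations in fully and partially observable Markov decision processes. In *Proceedings of IJCAI*, 2009.

[Chao, 1982] Min-Te Chao. A general purpose unequal probability sampling plan. *Biometrika*, 69(3):653–656, 1982.

[Desharnais *et al.*, 2013] Josée Desharnais, François Laviolette, and Sami Zhioua. Testing probabilistic equivalence through reinforcement learning. *Information and Computation*, 227:21–57, 2013.

[Ecoffet *et al.*, 2021] Adrien Ecoffet, Joost Huizinga, Joel Lehman, Kenneth O. Stanley, and Jeff Clune. First return, then explore. *Nature*, 590:580–586, 2021.

[Edmonds *et al.*, 1999] Jeff Edmonds, Chung Keung Poon, and Dimitris Achlioptas. Tight lower bounds for st-connectivity on the NNJAG model. *SIAM Journal on Computing*, 28(6):2257–2284, 1999.

[Flajolet *et al.*, 1979] Philippe Flajolet, Jean-Claude Raoult, and Jean Vuillemin. The number of registers required for evaluating arithmetic expressions. *Theoretical Computer Science*, 9(1):99–125, 1979.

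[Larsen and Skou, 1991] Kim G. Larsen and Arne Skou. Bisimulation through probabilistic testing. *Information and Computation*, 94(1):1–28, 1991.

[Mhammedi *et al.*, 2024] Zakaria Mhammedi, Dylan J. Foster, and Alexander Rakhlin. The power of resets in online reinforcement learning. In *Advances in Neural Information Processing Systems 37*, 2024.

[Naesseth *et al.*, 2015] Christian A. Naesseth, Fredrik Lindsten, and Thomas B. Schön. Nested sequential Monte Carlo methods. In *Proceedings of ICML*, 2015.

[Savitch, 1970] Walter J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2):177–192, 1970.

[Sleator and Tarjan, 1983] Daniel D. Sleator and Robert E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.

[van Breugel *et al.*, 2005] Franck van Breugel, Michael Mislove, Joël Ouaknine, and James Worrell. Domain theory, testing and simulation for labelled Markov processes. *Theoretical Computer Science*, 333(1–2):171–197, 2005.
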